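\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bRp}{\mathbb{R}_{++}^{SA}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\title{A Short Proof of the Finite-Time Rates for\\ Discounted Exponential-Utility Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential utility models risk aversion in sequential decisions, and its recursive discounted form can be learned by a one-timescale or a two-timescale model-free algorithm. \citet{naskar2026} obtained $\widetilde O(1/\sqrt n)$ rates for both, under asynchronous Markovian sampling and with parameter-free stepsizes. We give a short, self-contained proof of all their rates. The main observation is that $e^d-1$, where $d$ is the Thompson distance to the fixed point, is convex and is contracted by the Bellman operator by the discount factor. It therefore decreases along the noiseless versions of both algorithms, and one comparison lemma converts this decrease into rates for the sampled versions. The bound for Polyak--Ruppert averages follows by summing the update equation. No Moreau envelope, matrix product or tracking-error analysis is needed. The proof also weakens the stepsize conditions and removes the logarithms from the one-timescale bounds.
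\end{abstract}

\section{Introduction}

Exponential utility has long been used to express risk aversion in Markov decision processes \citep{howard1972}. Under discounting, its dynamic program changes the risk parameter at every stage \citep{chung1987}. The recursive criterion of \citet{porteus1975} holds that parameter fixed and so has an ordinary Bellman equation. \citet{thoppe2026} designed two model-free algorithms for this equation and proved that they converge almost surely.

\citet{naskar2026} then established finite-time rates for both algorithms. Their proof has three parts. For the one-timescale iterates, it combines a local contraction of the relative error with a Moreau envelope. For the averaged iterates, it expands a linearized recursion in matrix products. For the two-timescale method, it bounds a tracking error and feeds that bound into the slow recursion. Each part has its own mixing-time argument.

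We derive the same rates from one Lyapunov function and one estimate on sums of the noise. Our contributions are the following.
\begin{enumerate}
\item \textbf{One-timescale algorithm.} We replace the relative error by a symmetrized version, which is convex and contracts globally by the discount factor. Comparing the algorithm with its noiseless version over short windows requires only Lipschitz continuity of this function, so smoothing is unnecessary. The averaged iterates are then handled by summation by parts. The resulting rates have no logarithmic factor.
\item \textbf{Two-timescale algorithm.} We show that a weighted maximum of the same function, evaluated at the two iterates, contracts in one noiseless step. The rate then follows from the lemma already proved for one timescale. The tracking bound becomes a consequence of convergence.
\end{enumerate}
All four rate theorems of \citet{naskar2026} are recovered under the same or weaker hypotheses. Our constants are explicit, but they differ from theirs and are not optimized. In the two-timescale case a different constant is unavoidable (Appendix~\ref{app:example}).

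\paragraph{Related work.}
To our knowledge, the only earlier proof of these rates is that of \citet{naskar2026}, who use the envelope method of \citet{chen2020}. We retain their linearization at the fixed point, which builds on \citet{li2023} and \citet{naskar2025}. We also retain the invariant box and the Thompson contraction of \citet{thoppe2026}. All three are proved below. \citet{chandak2026} avoids envelopes by another route, the noise averaging of \citet{bravo2024}. His theorems concern norm contractions with martingale-difference noise, and do not cover averaged iterates or two timescales.

Several of our tools are classical. Restarting a noiseless trajectory on successive windows is the ODE method \citep{ljung1977,borkar2008}. \citet{gerencser1992} used it for moment bounds, and \citet{bernstein2019} paired it with a Lipschitz Lyapunov function. The noise estimate uses the martingale decomposition of \citet{gordin1969}, known in stochastic approximation as the Poisson-equation method \citep{benveniste1990}. Summing the update to study the averages of \citet{polyak1992} follows \citet{bach2011}. The weight $\sqrt\gamma$ between two coupled iterates comes from the stability analysis of risk-neutral averaging Q-learning by \citet{lee2019}. What we add is the choice of Lyapunov function and the reduction of both algorithms to a single lemma.

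\section{Review: The Exponential-Utility Bellman Operator}

Fix an MDP with $S$ states, $A$ actions, transition kernel $\cP$, rewards bounded by $|r|\le R_{\max}$, and discount factor $\gamma\in(0,1)$. Let $\theta>0$ be the risk parameter. We write $i=(s,a)$ for a state-action pair. Inequalities, powers, logarithms, exponentials and the quotient $\oslash$ act on vectors coordinatewise. Throughout, $\|\cdot\|$ is the sup norm and $\|X\|_{L^2}:=(\bE\|X\|^2)^{1/2}$, so that $\bE\|X\|\le\|X\|_{L^2}$.

For $x$ in the positive orthant $\bRp$, set
\[
\hF(x,i,s'):=e^{-\theta r(i)/\gamma}\Big[\min_{a'}x(s',a')\Big]^\gamma,
\qquad
F(x)(i):=\sum_{s'}\cP(s'|i)\,\hF(x,i,s').
\]
The operator $F$ is monotone and homogeneous of degree $\gamma$. Hence $e^{-t}x'\le x\le e^tx'$ implies $e^{-\gamma t}F(x')\le F(x)\le e^{\gamma t}F(x')$. In terms of the Thompson metric $d(x,x'):=\|\ln x-\ln x'\|$, this says
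\begin{equation}\label{e:thompson}
d(F(x),F(x'))\le\gamma\,d(x,x').
\end{equation}
This metric is complete, so $F$ has a unique fixed point $x^*$. The same operator in logarithmic coordinates is $TQ:=-\frac\gamma\theta\ln F(e^{-\theta Q/\gamma})$, with fixed point $Q^*:=-\frac\gamma\theta\ln x^*$.

\section{RL Algorithms and Sampling}

Let $I_n(i)\in\{0,1\}$ indicate whether pair $i$ is sampled at step $n$. The history $\cF_n$ contains $I_n$ and all earlier samples. Each sampled pair receives a successor $s_n'(i)$, whose law given $\cF_n$ is $\cP(\cdot|i)$. In the \emph{synchronous} case, $I_n\equiv1$. In the \emph{asynchronous} case, $I_n$ marks the current pair $(s_n,a_n)$ of a trajectory of a fixed behavior policy. Initial iterates are deterministic.

\paragraph{One-timescale algorithm.}
Starting from $x_0\in\bRp$,
\begin{equation}\label{e:1TS}
x_{n+1}(i)=x_n(i)+\alpha_nI_n(i)\big[\hF(x_n,i,s_n'(i))-x_n(i)\big].
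\end{equation}
Steps with $\alpha_n\le1$ preserve positivity. The schedule $a/(n+1)$ may begin with larger steps. For that schedule we presuppose, as \citet{naskar2026} do implicitly, that those steps keep $x_n$ in the domain $\bRp$ of $F$. Capping the stepsize at one guarantees this and does not affect our proofs.

\paragraph{Two-timescale algorithm.}
Starting from $Q_0\in\mathbb R^{SA}$ and $g_0\in\bRp$,
\begin{equation}\label{e:2TS}
\begin{aligned}
Q_{n+1}&=Q_n+\beta_n\big[-\tfrac\gamma\theta\ln g_n-Q_n\big],\\
g_{n+1}(i)&=g_n(i)+\alpha_nI_n(i)\big[\hF(e^{-\theta Q_n/\gamma},i,s_n'(i))-g_n(i)\big].
\end{aligned}
\end{equation}

\section{Main Results}

One assumption covers both sampling schemes.

\begin{assumption}[\textbf{Geometric Mixing}]\label{a:mix}
There are $\eta\in(0,1]^{SA}$, $C\ge0$ and $\rho\in(0,1)$ such that
$\big|\bE[I_n(i)\mid\cF_k]-\eta(i)\big|\le C\rho^{n-k}$ for all $i$ and all $n\ge k\ge0$.
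\end{assumption}

Synchronous sampling satisfies this with $\eta=\ones$ and $C=0$. For asynchronous sampling, it is implied by the total-variation bound in Assumption~1 of \citet{naskar2026}, with $\eta$ the stationary distribution. Put
\[
D:=\operatorname{diag}(\eta),\qquad\delta:=\min_i\eta(i),\qquad c:=\delta(1-\gamma).
\]
The constants $C_1,C_2,C_3$ below are listed in Appendix~\ref{app:constants}.

\subsection{Convergence rates: One-timescale}

An additive update calls for a convex measure of error, and $d(\cdot,x^*)$ is not convex. Its exponential is. Define
\begin{equation}\label{e:V}
V(x):=e^{d(x,x^*)}-1=\max_i\psi_i(x(i)),
\qquad
\psi_i(t):=\max\Big\{\frac t{x^*(i)},\frac{x^*(i)}t\Big\}-1.
\end{equation}

\begin{proposition}[\textbf{Global One-point Contraction}]\label{p:V}
Let $x,x'\in\bRp$.
\begin{enumerate}
\item[(a)] $\|x\oslash x^*-\ones\|\le V(x)$ and $V(F(x))\le\gamma V(x)$.
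\item[(b)] If $V(x)\le h$ and $V(x')\le\kappa h$, where $\kappa\in[0,1]$, then for every $t\in[0,1]$,
\[
V\big(x+tD(x'-x)\big)\le\big(1-(1-\kappa)\delta t\big)h.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The first inequality holds because $1-t\le1/t-1$ for $t>0$. By \eqref{e:thompson} and Bernoulli's inequality, $V(F(x))\le(1+V(x))^\gamma-1\le\gamma V(x)$. For (b), each $\psi_i$ is convex, so its value at the new $i$th coordinate is at most $(1-t\eta(i))h+t\eta(i)\kappa h$.
\end{proof}

\begin{theorem}[\textbf{Last Iterate: Synchronous and Asynchronous Cases}]\label{t:last}
Let Assumption~\ref{a:mix} hold. Run \eqref{e:1TS} either with $\alpha_n=(n+1)^{-\alpha}$, where $\alpha\in(1/2,1)$, or with $\alpha_n=a/(n+1)$, where $2ac>1$. Then
\[
\|x_N\oslash x^*-\ones\|_{L^2}\le C_1\sqrt{\alpha_N},\qquad N\ge0.
\]
\end{theorem}

\begin{remark}[\textbf{Comparison of Hypotheses}]
\citet{naskar2026} require $ac_\lambda>1$ for some $\lambda>0$, where
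\[
c_\lambda=1-\nu^2\frac{SA(1+\lambda)}{SA+\lambda},\qquad\nu=1-\delta(1-\gamma_{\rm eff}),
\]
and $\delta=1$ in the synchronous case. Their $\gamma_{\rm eff}$ is the supremum of $|t^\gamma-1|/|t-1|$ over an interval around $1$, so $\gamma_{\rm eff}\ge\gamma$. Thus $c_\lambda\le1-\nu^2\le2(1-\nu)\le2c$, and their condition implies ours. Theorem~\ref{t:last} therefore gives their synchronous rate, and gives both asynchronous rates without the factor $\ln N$.
\end{remark}

In the asynchronous case, choosing $a$ requires knowledge of $\delta$. Averaging removes this requirement.

\begin{theorem}[\textbf{Averaged Iterates: Parameter-Free Rate}]\label{t:avg}
Let Assumption~\ref{a:mix} hold, and suppose $x^*(s,\cdot)$ has a unique minimizer $\pi^*(s)$ for each state $s$. Run \eqref{e:1TS} with $\alpha_n=(n+1)^{-\alpha}$, where $\alpha\in(1/2,1)$. Then $\bar x_N:=\frac1N\sum_{n<N}x_n$ satisfies
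\[
\bE\|\bar x_N\oslash x^*-\ones\|\le\frac{C_2}{\sqrt N},\qquad N\ge1.
\]
\end{theorem}

\subsection{Convergence rates: Two-timescale}

\begin{theorem}[\textbf{Two-timescale Rate}]\label{t:two}
Let Assumption~\ref{a:mix} hold. Run \eqref{e:2TS} with $\alpha_n=\frac{\ln(n+1)}{n+1}$ and $\beta_n=\frac b{n+1}$, where $2b(1-\sqrt\gamma)>1$. Then
\[
\|Q_N-Q^*\|_{L^2}+\big\|g_N-e^{-\frac\theta\gamma TQ_N}\big\|_{L^2}\le C_3\frac{\ln^{3/2}N}{\sqrt N},\qquad N\ge2.
\]
\end{theorem}

\begin{remark}
Since $1-\gamma\le2(1-\sqrt\gamma)$, the condition $b(1-\gamma)>1$ of \citet{naskar2026} implies ours.
\end{remark}

\section{Proofs}

\subsection{Two lemmas for both algorithms}\label{s:common}

Write $v_n:=x_n$ for \eqref{e:1TS}. For \eqref{e:2TS}, write $v_n:=(g_n,y_n)$ with $y_n:=-\theta Q_n/\gamma$, so that $y_{n+1}=y_n+\beta_n(\ln g_n-y_n)$.

Take $B\ge\exp\big(\frac{\theta R_{\max}}{\gamma(1-\gamma)}\big)$ and $\cK:=[1/B,B]^{SA}$. Since $B^{\gamma-1}\le e^{-\theta r(i)/\gamma}\le B^{1-\gamma}$, the function $\hF$ maps $\cK$ into $[1/B,B]$. In particular, $F(\cK)\subseteq\cK$ and $x^*\in\cK$. Let $\cX:=\cK$ for \eqref{e:1TS} and $\cX:=\cK\times\ln\cK$ for \eqref{e:2TS}. An update with stepsizes at most one is a convex combination in each coordinate, so it preserves $\cX$. Larger stepsizes occur only in a finite initial stretch, which has finitely many sample paths. We may therefore fix a deterministic $B$ with $v_n\in\cX$ for all $n$.

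For $z=(i,s')$, let $\chi_n(z):=I_n(i)1_{\{s_n'(i)=s'\}}-\eta(i)\cP(s'|i)$. Both algorithms take the form
\begin{equation}\label{e:common}
v_{n+1}=\Phi_n(v_n)+\alpha_n\xi_n,\qquad\xi_n:=\sum_z\chi_n(z)H_z(v_n).
\end{equation}
Here $\Phi_n$ is the noiseless update. With $\mathbf e_i$ the $i$th basis vector, the maps for \eqref{e:1TS} are
\[
\Phi_n(x)=x+\alpha_nD(F(x)-x),\qquad H_z(x)=[\hF(x,i,s')-x(i)]\mathbf e_i,
\]
and those for \eqref{e:2TS} are
\begin{align*}
\Phi_n(g,y)&=\big(g+\alpha_nD(F(e^y)-g),\ y+\beta_n(\ln g-y)\big),\\
H_z(g,y)&=\big([\hF(e^y,i,s')-g(i)]\mathbf e_i,\ 0\big).
\end{align*}

Call step $n$ \emph{regular} if $\alpha_n\le1$ and, for \eqref{e:2TS}, also $\beta_n\le\alpha_n$. On the boxes above, the maps $x\mapsto\hF(x,i,s')$, $y\mapsto\hF(e^y,i,s')$ and $g\mapsto\ln g$ are $B^2$-Lipschitz. So the following hold on $\cX$ at every regular step, with $L:=2B^2$:
\begin{enumerate}
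\item[(R1)] $\|H_z\|\le L$, each $H_z$ is $L$-Lipschitz, and $\|v_{n+1}-v_n\|\le L\alpha_n$;
\item[(R2)] $\Phi_n(\cX)\subseteq\cX$, and $\Phi_n-\Id$ is $L\alpha_n$-Lipschitz.
\end{enumerate}
Also, by \eqref{e:V}, both $V$ on $\cK$ and $y\mapsto V(e^y)$ on $\ln\cK$ are bounded by $B^2$ and are $B^3$-Lipschitz.

The first lemma is the only place where mixing is used. Put $\tau:=C/(1-\rho)$ and $\sigma:=S^2AL(1+4\tau)$.

\begin{lemma}[\textbf{Noise Sums}]\label{l:noise}
Suppose steps $m,\dots,n-1$ are regular, and let $w_m\ge\dots\ge w_{n-1}\ge0$ be deterministic. Then, with all sums over $m\le k<n$,
\[
\Big\|\sum w_k\xi_k\Big\|_{L^2}\le\sigma\Big[\Big(\sum w_k^2\Big)^{1/2}+L\sum w_k\alpha_k\Big].
\]
\end{lemma}

\begin{proof}
Fix $z$ and write $\chi_k=\chi_k(z)$. Assumption~\ref{a:mix} gives $|\bE[\chi_j\mid\cF_k]|\le C\rho^{j-k}$ for $j\ge k$. Hence $U_k:=\sum_{j\ge k}\bE[\chi_j\mid\cF_k]$ satisfies $|U_k|\le\tau$. The variable $M_k:=\chi_k+U_{k+1}-U_k$ is $\cF_{k+1}$-measurable, with $\bE[M_k\mid\cF_k]=0$ and $|M_k|\le1+2\tau$.

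The vector $H_z$ is supported on one fixed coordinate, so we treat $\phi_k:=w_kH_z(v_k)$ as an $\cF_k$-measurable scalar. Set $w_n:=0$. Summation by parts gives
\[
\sum\chi_k\phi_k=\sum M_k\phi_k+U_m\phi_m+\sum U_{k+1}(\phi_{k+1}-\phi_k).
\]
The first sum on the right has orthogonal terms, so its $L^2$ norm is at most $(1+2\tau)L(\sum w_k^2)^{1/2}$. By (R1), $|\phi_{k+1}-\phi_k|\le L(w_k-w_{k+1})+L^2w_k\alpha_k$. The remaining terms thus total at most $2\tau Lw_m+\tau L^2\sum w_k\alpha_k$ in absolute value. Use $w_m\le(\sum w_k^2)^{1/2}$ and add over the $S^2A$ values of $z$.
\end{proof}

The second lemma reduces a last-iterate bound to a deterministic one-step inequality.

\begin{lemma}[\textbf{From Noiseless to Noisy Updates}]\label{l:transfer}
Let $W:\cX\to[0,B^2]$ be $B^3$-Lipschitz, and let $q>1/2$. Suppose that for $n\ge n_0$ the steps are regular and there are numbers $\lambda_n$ such that
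\begin{enumerate}
\item[(i)] $W(\Phi_n(v))\le(1-\lambda_n)W(v)$ for all $v\in\cX$;
\item[(ii)] $q/(n+1)\le\lambda_n\le\alpha_n\le1/(4L)$;
\item[(iii)] $\alpha_n$ and $\lambda_n/\alpha_n$ are nonincreasing, and $(n+1)\alpha_n$ is nondecreasing.
\end{enumerate}
Put $p:=1-1/(2q)$ and $K(q):=64\sigma LB^3/p$. Then
\[
\|W(v_N)\|_{L^2}\le\Big(\frac{B^2}{\sqrt{\alpha_{n_0}}}+K(q)\frac{\alpha_N}{\lambda_N}\Big)\sqrt{\alpha_N},\qquad N\ge n_0.
\]
\end{lemma}

\begin{proof}
Consider a window $[m,n)$, with $m\ge n_0$, whose \emph{mass} $\sum_{k=m}^{n-1}\alpha_k$ is at most $1/(2L)$. Run the noiseless updates $\tilde v_{k+1}=\Phi_k(\tilde v_k)$ from $\tilde v_m=v_m$. By \eqref{e:common} and (R2), for $m\le j\le n$,
\[
\|v_j-\tilde v_j\|\le\Big\|\sum_{k=m}^{j-1}\alpha_k\xi_k\Big\|+L\sum_{k=m}^{j-1}\alpha_k\|v_k-\tilde v_k\|.
\]
On the window, $\sum\alpha_k^2\le\alpha_m/(2L)$. So Lemma~\ref{l:noise} bounds the first term by $2\sigma\sqrt{\alpha_m}$ in $L^2$. Therefore $\varepsilon:=\max_j\|v_j-\tilde v_j\|_{L^2}$ satisfies $\varepsilon\le2\sigma\sqrt{\alpha_m}+\varepsilon/2$, that is, $\varepsilon\le4\sigma\sqrt{\alpha_m}$. Let $\Lambda:=\sum_{k=m}^{n-1}\lambda_k\le1/2$. By (i) and the Lipschitz bound on $W$,
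\[
\|W(v_n)\|_{L^2}\le e^{-\Lambda}\|W(v_m)\|_{L^2}+4\sigma B^3\sqrt{\alpha_m}.
\]
By (iii) and (ii),
\[
\sqrt{\frac{\alpha_m}{\alpha_n}}\le\sqrt{\frac{n+1}{m+1}}\le\exp\Big(\sum_{k=m}^{n-1}\frac1{2(k+1)}\Big)\le e^{\Lambda/(2q)}\le2.
\]
Hence $u_k:=\|W(v_k)\|_{L^2}/\sqrt{\alpha_k}$ obeys
\begin{equation}\label{e:window}
u_n\le e^{-p\Lambda}u_m+8\sigma B^3.
\end{equation}

Working backward from $N$, cut $[n_0,N)$ into windows of mass between $1/(4L)$ and $1/(2L)$, allowing the earliest to be lighter. This is possible by (ii). By (iii), every window other than the earliest has $p\Lambda\ge h:=p\lambda_N/(4L\alpha_N)$, and $h\le1$. Iterating \eqref{e:window} gives
\[
u_N\le u_{n_0}+\frac{8\sigma B^3}{1-e^{-h}}\le\frac{B^2}{\sqrt{\alpha_{n_0}}}+\frac{16\sigma B^3}h.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:last}}\label{s:last}

Proposition~\ref{p:V}, with $x'=F(x)$ and $\kappa=\gamma$, gives $V(\Phi_n(x))\le(1-c\alpha_n)V(x)$ whenever $\alpha_n\le1$. Take $q:=1$ for the stepsizes $(n+1)^{-\alpha}$, and $q:=ac$ for the stepsizes $a/(n+1)$. Let $n_0$ be the first $n$ with $\alpha_n\le1/(4L)$ and $c(n+1)\alpha_n\ge q$. Lemma~\ref{l:transfer} applies with $W=V$ and $\lambda_n=c\alpha_n$, and yields
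\[
\|V(x_N)\|_{L^2}\le\Big(\frac{B^2}{\sqrt{\alpha_{n_0}}}+\frac{K(q)}c\Big)\sqrt{\alpha_N}=C_1\sqrt{\alpha_N}.
\]
This also holds for $N<n_0$, because $V\le B^2$ and $\alpha_N\ge\alpha_{n_0}$. Proposition~\ref{p:V}(a) finishes the proof.\qed

\subsection{Proof of Theorem~\ref{t:avg}}\label{s:avg}

Define a matrix $P^*$ by
\[
P^*\big(i,(s',\pi^*(s'))\big):=\cP(s'|i)\,\hF(x^*,i,s')/x^*(i),
\]
with all other entries zero. It is stochastic because $F(x^*)=x^*$. For $x\in\cK$, write $\Delta:=x\oslash x^*-\ones$ and
\[
R(x):=F(x)\oslash x^*-\ones-\gamma P^*\Delta.
\]
By uniqueness of the minimizers, there is $\zeta\in(0,1/2]$ such that $\pi^*(s)$ minimizes $x(s,\cdot)$ for every $s$ whenever $\|\Delta\|\le\zeta$. For such $x$ we have $F(x)\oslash x^*=P^*(\ones+\Delta)^\gamma$, and Taylor's theorem gives $\|R(x)\|\le\|\Delta\|^2$. For all other $x\in\cK$, Proposition~\ref{p:V}(a) gives $\|R(x)\|\le2V(x)\le2B^2$. In both cases,
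\begin{equation}\label{e:remainder}
\|R(x)\|\le2(B/\zeta)^2\|\Delta\|^2.
\end{equation}

Let $\Delta_n:=x_n\oslash x^*-\ones$. Divide \eqref{e:common} coordinatewise by $\alpha_nx^*$, rearrange, and sum over $n<N$:
\begin{equation}\label{e:summed}
D(\Id-\gamma P^*)\sum_{n<N}\Delta_n
=\sum_{n<N}\frac{\Delta_n-\Delta_{n+1}}{\alpha_n}+D\sum_{n<N}R(x_n)+\sum_{n<N}\xi_n\oslash x^*.
\end{equation}
We bound the expected norm of each term on the right. We use $\|\Delta_n\|_{L^2}\le C_1\sqrt{\alpha_n}$, from Theorem~\ref{t:last}, and $\sum_{n<N}\alpha_n\le\sum_{n<N}(n+1)^{-1/2}\le2\sqrt N$.
\begin{itemize}
\item The first term equals $\sum_{n<N}[(n+1)^\alpha-n^\alpha]\Delta_n-N^\alpha\Delta_N$. Since $(n+1)^\alpha-n^\alpha\le(n+1)^{\alpha-1}$, it contributes at most $C_1\sum_{n<N}(n+1)^{\alpha/2-1}+C_1N^{\alpha/2}\le3C_1\sqrt N$.
\item By \eqref{e:remainder}, the second contributes at most $4(BC_1/\zeta)^2\sqrt N$.
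\item All steps are regular. By Lemma~\ref{l:noise} with unit weights, the third contributes at most $B\sigma(1+2L)\sqrt N$.
\end{itemize}
Finally, $\|(\Id-\gamma P^*)^{-1}D^{-1}\|\le1/c$ because $P^*$ is stochastic. Applying this inverse to \eqref{e:summed} and dividing by $N$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{t:two}}\label{s:two}

Put $\kappa:=\sqrt\gamma$ and
\[
W(g,y):=\max\{V(g),\ \kappa V(e^y)\}.
\]
Let $n_0$ be the first $n\ge2$ with $\alpha_n\le1/(4L)$ and $\ln(n+1)\ge b/\delta$. For $n\ge n_0$ we have $\beta_n\le\delta\alpha_n$, and step $n$ is regular.

Fix such an $n$, and write $(g',y'):=\Phi_n(g,y)$ and $h:=W(g,y)$. Then $V(g)\le h$ and $V(F(e^y))\le\gamma V(e^y)\le\kappa h$. Proposition~\ref{p:V}(b) gives
\[
V(g')\le\big(1-(1-\kappa)\delta\alpha_n\big)h\le\big(1-(1-\kappa)\beta_n\big)h.
\]
The function $y\mapsto V(e^y)=e^{\|y-\ln x^*\|}-1$ is also convex, so
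\[
\kappa V(e^{y'})\le(1-\beta_n)\kappa V(e^y)+\beta_n\kappa V(g)\le\big(1-(1-\kappa)\beta_n\big)h.
\]
Thus Lemma~\ref{l:transfer} applies with $\lambda_n=(1-\kappa)\beta_n$ and $q=b(1-\kappa)>1/2$. Since $\alpha_N/\lambda_N=\ln(N+1)/q$, and $1\le\ln(N+1)\le2\ln N$ for $N\ge2$, it yields
\[
\|W(v_N)\|_{L^2}\le3\Big(\frac{B^2}{\sqrt{\alpha_{n_0}}}+\frac{K(q)}q\Big)\frac{\ln^{3/2}N}{\sqrt N}.
\]
The bound extends to $2\le N<n_0$, because there $W\le B^2\le B^2\sqrt{\alpha_N/\alpha_{n_0}}$. It remains to note that $W$ controls both errors:
\begin{align*}
\|Q_N-Q^*\|&=\tfrac\gamma\theta\,d(e^{y_N},x^*)\le\tfrac\gamma\theta V(e^{y_N})\le W(v_N)/\theta,\\
\big\|g_N-e^{-\frac\theta\gamma TQ_N}\big\|&\le\|g_N-x^*\|+\|F(e^{y_N})-x^*\|\le2B\,W(v_N).
\end{align*}
The last step uses $\|x-x^*\|\le BV(x)$, which follows from Proposition~\ref{p:V}(a).\qed

\section{Conclusions and Future Work}

The exponential of the Thompson distance to the fixed point is convex in both the original and the logarithmic coordinates. This makes each exponential-utility algorithm a noisy version of a one-step contraction, and a single comparison lemma gives the rates. Our constants rest on worst-case Lipschitz bounds over the box $\cK$. Finding their correct dependence on $B$ and on the size of the MDP is a natural next step.

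\appendix

\section{Constants in the bounds}\label{app:constants}

The box size $B$ is fixed in Section~\ref{s:common}. For \eqref{e:1TS} with all stepsizes at most one, we may take $\ln B=\max\{\theta R_{\max}/(\gamma(1-\gamma)),\|\ln x_0\|\}$. Recall that $L=2B^2$ and $c=\delta(1-\gamma)$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Constant & Expression & Parameters\\
\midrule
$\sigma$ & $S^2AL\big(1+4C/(1-\rho)\big)$ & \\
$K(q)$ & $128\,q\,\sigma LB^3/(2q-1)$ & \\
$C_1$ & $B^2/\sqrt{\alpha_{n_0}}+K(q)/c$ & $q,n_0$ from Section~\ref{s:last}\\
$C_2$ & $\big[3C_1+4(BC_1/\zeta)^2+B\sigma(1+2L)\big]/c$ & $\zeta$ from Section~\ref{s:avg}\\
$C_3$ & $3(2B+1/\theta)\big[B^2/\sqrt{\alpha_{n_0}}+K(q)/q\big]$ & $q,n_0$ from Section~\ref{s:two}\\
\bottomrule
\end{tabular}
\end{center}

\section{Size of the two-timescale constant}\label{app:example}

Through $n_0$, the constant $C_3$ grows exponentially in $1/\delta$. \citet{naskar2026} state their bound for $N>\max(n_*,e^{1/\delta})$. With the other parameters fixed, their burn-in $n_*$ and their tabulated constant $C_Q$ grow at most polynomially in $1/\delta$. The following example, which our proofs do not use, shows that exponential growth is necessary even on that range of $N$.

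Take one state and two actions, with $r\equiv-1$, $Q_0=0$ and $g_0=\ones$. Draw the actions independently, choosing action $1$ with probability $\delta\le1/2$. Both coordinates of $x^*$ equal $e^{\theta/(\gamma(1-\gamma))}$. Put $G_n:=g_n(1)/x^*(1)$ and $Y_n:=e^{y_n(1)}/x^*(1)$, so that $G_0=Y_0<1$.

Let $k:=\lceil b\rceil$. With probability at least $2^{-k}$, action $1$ is not drawn before step $k$, and then $G_k=Y_k=G_0$. On this event, for $n\ge k$,
\[
\max\{G_n,Y_n\}\le1-\epsilon_n,\qquad
\epsilon_n:=(1-G_0)\prod_{j=k}^{n-1}\big(1-(1-\gamma)\alpha_jI_j(1)\big).
\]
This follows by induction: $Y_{n+1}$ lies between $Y_n$ and $G_n$, and the target in the update of $G_n$ is at most $Y_n^\gamma\le1-\gamma\epsilon_n$. Hence $\|Q_N-Q^*\|\ge\gamma\epsilon_N/\theta$ on the event.

Now use independence, together with $\sum_{j<N}\alpha_j\le\frac12\ln^2N+1$ and $\sum_j\alpha_j^2<\infty$. This gives
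\[
\bE\|Q_N-Q^*\|\ge c_0\exp\big(-\tfrac12(1-\gamma)\delta\ln^2N\big),\qquad N\ge k,
\]
where $c_0>0$ depends only on $\theta$, $\gamma$ and $b$. For small $\delta$, take $N=\lfloor e^{1/\delta}\rfloor+1$. An upper bound $C_Q\ln^{3/2}N/\sqrt N$ then forces $C_Q\ge c_1\delta^{3/2}e^{\gamma/(2\delta)}$, with $c_1>0$ independent of $\delta$. So the two-timescale rate of \citet{naskar2026} holds, by Theorem~\ref{t:two}, but its tabulated constant must be enlarged.

\end{document}
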